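# Complete Identification in Relational Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational structural causal model reuses its mechanisms in every combination of objects, so data from some combinations can answer questions about others. Ejaz and Bareinboim (2026) gave a sufficient condition for transferring the conditional distribution of one unconfounded variable. We give a necessary and sufficient condition for all observational, interventional and counterfactual queries over finite domains. It applies to every graph without confounding between objects, and to two broad kinds of confounding between objects in the sources. The target is unrestricted. First, we show that connected counterfactual events supply independent coordinates for the model. We then prove that a query is identifiable exactly when it depends only on the coordinates the sources reveal, and reduce this test to a support criterion for a large class of causal effects. Finally, we show that shared mechanisms can cancel unidentified terms, which makes the general problem $\mathsf{C_=P}$-hard.

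## 1. Introduction

A low sun dazzles every driver who faces the same traffic signal. No sensor records the glare, yet it ties together the braking of cars that never interact. A planner who has watched a few junctions wants to predict what will happen at a new one, under a policy that has not been tried. Which predictions do the old junctions determine?

Ejaz and Bareinboim (2026), cited below as EB, formalized this question using *relational structural causal models* (RSCMs). Their central identification result, EB Thm. 4.3, transfers the conditional distribution of an unconfounded variable from an unconfounded source variable with sufficient support. Their other symbolic criteria are also one-sided (EB Props. 4.4 and 4.5). Their neural procedure is complete for a data-dependent version of the problem, but it presupposes exact global optimization and excludes confounding between objects. Two problems stand in the way of an exact criterion.

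The first is confounding. A latent variable shared by several objects creates joint behavior that no single object displays. We need to know which of these joint quantities determine one another across scenes.

The second is the sharing of mechanisms. Classical proofs of non-identifiability design a separate mechanism for each variable. In an RSCM, changing one mechanism changes every object of that type in every scene, and the resulting effects can cancel.

**Contributions.** We address both problems for arbitrary fixed finite domains.

1. **Relational moments.** In Sec. 3, we express every counterfactual probability as a polynomial in quantities that vary independently, whatever the confounding between objects (Thm. 3.3).
2. **Complete identification.** In Sec. 4, we prove a decidable, necessary and sufficient condition for relational identification (Thm. 4.5). It allows multiple sources, experiments and arbitrary aggregators, under a graphical condition on the sources alone (Def. 4.3). We derive a support criterion (Thm. 4.6) and a sharp form of EB Thm. 4.3 (Cor. 4.7).
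3. **Limits.** In Sec. 5, we prove that identification is $\mathsf{C_=P}$-hard (Thm. 5.1) and that the condition on the sources cannot simply be removed (Prop. 5.2).

Related work is discussed in Sec. A, and all proofs are in Sec. B.

## 2. Preliminaries

**Relational models.** A *skeleton* $\rho$ is a finite collection of typed objects and relations. Each attribute $A$ of each instance $o$ gives a ground variable $V=o.A$, with domain $\{0,\dots,d_A-1\}$ and $d_A\ge2$. An RSCM has one mechanism per attribute, used in every skeleton:
$$V\leftarrow f_A(\kappa_V,\lambda_V).$$

The *context* $\kappa_V=\kappa_V(\mathbf v)$ lists the values of the non-relational parents, which are attributes of $o$. It also lists one multiset, or aggregate of a multiset, for each relational parent. These multisets collect attribute values of other instances.

The *latent argument* $\lambda_V$ has one slot for each exogenous parent. A non-relational slot holds one ground exogenous variable, or *latent*, belonging to $o$. A relational slot holds a set of tuples of latents, one tuple per related instance, and $f_A$ sees the multiset of their values. We say that $V$ *reads* these latents. Latents are independent, and those of the same type are identically distributed.

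**Graphs.** We take the relational causal graph $\mathcal G$ to specify these arguments, including the latent slots. Every attribute has a private latent that nothing else reads. Ground graphs are acyclic. Mechanisms, latent domains and latent distributions are otherwise arbitrary.

The graph is *$\rho$-Markovian* if it has no relational latent slots. In that case its bidirected edges already determine the model class, by taking one latent per maximal bidirected clique.

Two variables are *confounded* if they read a common latent. A set of variables is *connected* if it is connected under this relation. The *districts* of a set are its connected components. A *head* of a set is a member with no child in the set.

**Identification.** A *regime* $(\rho,\mathbf x)$ is a skeleton with a possibly empty intervention. Its variables are those not intervened on, and $\mathbf v$ ranges over assignments that agree with $\mathbf x$. We observe $P(\mathbf v\mid do(\mathbf x))$ in finitely many *source* regimes.

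A *query* is $q=P(\gamma\mid\delta)$, where $\gamma$ and $\delta$ are counterfactual events in a target skeleton $\rho_\star$ and $\delta$ is not impossible. Following EB Def. 4.2, $q$ is *relationally identifiable* if any two models with the same strictly positive source distributions agree on $q$ whenever both define it.

## 3. Defining and Characterizing Relational Moments

Fix the source and target skeletons. Let $K_A$ be the finite set of contexts that attribute $A$ can have in any of them. For $\kappa\in K_A$, the *response* $V[\kappa]=f_A(\kappa,\lambda_V)$ is the value $V$ would take in context $\kappa$.

### 3.1. Defining Relational Moments

**Definition 3.1 (Pattern).** A *pattern* $S$ is a set of variables in one skeleton, with a nonempty partial table $e_V$ from contexts to values for each member $V$. It denotes the event that $V[\kappa]=e_V(\kappa)$ for all listed pairs. Its size $|S|$ is its number of variables.

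An *isomorphism* of patterns is a bijection of their variables, together with a bijection of the latents they read. It must preserve attributes, latent types, the contents of each slot, and the tables.

Isomorphic patterns have the same probability, even when they lie in different skeletons.

**Definition 3.2 (Relational moment).** Let $\mathcal C$ be the finite set of isomorphism classes of nonempty connected patterns whose tables never take the value $0$. The probability $m_S$ of $S\in\mathcal C$ is a *relational moment*. Write $\mathbf m=(m_S)_{S\in\mathcal C}$.

**Example 1 (Moments for traffic scenes).** Each signal has an unobserved glare. Each car faces two signals, and its binary braking variable reads both glares. A scene is then a multigraph with signals as vertices and cars as edges. There is one moment for each connected multigraph that occurs as a subgraph: the probability that all its cars brake. □

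Every counterfactual event $E$ is determined by the responses, so it is a disjoint union of patterns. Substitute
$$\mathbf 1\{V[\kappa]=0\}=1-\sum_{a\ne0}\mathbf 1\{V[\kappa]=a\}\tag{1}$$
and factor each resulting probability over districts. This writes $P(E)$ as a polynomial $\Phi(E)\in\mathbb Z[\mathbf m]$ that is valid in every model. A query thus has the rational function $R_q=\Phi(\gamma\wedge\delta)/\Phi(\delta)$.

### 3.2. Independence of Relational Moments

Sharing mechanisms forces isomorphic patterns to agree. It forces no further equation among the moments.

**Theorem 3.3 (Independence of relational moments).** *For every $\mathcal G$, there is a nonempty open set $\Omega\subseteq\mathbb R^{\mathcal C}$ each of whose points is the moment vector of a model. These models can be chosen so that every pattern has positive probability and every shared latent has a finite domain.*

In particular, $\Phi(E)$ is unique. From now on we identify probabilities with their polynomials.

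## 4. Complete Relational Identification

### 4.1. What the Sources Reveal

**Definition 4.1 (Cells).** For a set $F$ of variables of a regime, the *cell* $(F,\mathbf v)$ is the pattern $\{V[\kappa_V(\mathbf v)]=v_V:V\in F\}$. Its probability is written $Q[F](\mathbf v)$. The cell is *principal* if every head of $F$ has a nonzero value.

A set is *intrinsic in* a connected set $C$ if it can be reached from $C$ in zero or more steps, each of which deletes a head and passes to a district of what remains. The intrinsic sets of a regime are those intrinsic in its districts. A cell is *revealed* if it is isomorphic to a cell on an intrinsic set of a source.

The quantities $Q[F]$ are the c-factors of Tian and Pearl (2002). Principal cells on intrinsic sets correspond to the parameters of Evans and Richardson (2019). The next lemma adapts their arguments.

**Lemma 4.2 (Content of the source data).** *For arbitrary sources:*

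1. *The probability of a revealed cell is a fixed rational function of the source probabilities, valid whenever these are positive.*
2. *Every source probability, and the probability of every revealed cell, is a polynomial in the probabilities of principal cells on intrinsic sets of the sources.*

### 4.2. A Necessary and Sufficient Condition

For $V\in F$, let $N_F[V]$ consist of $V$ and the members of $F$ confounded with it.

**Definition 4.3 (Anchored and nested sets).** Let $F$ be connected.

- $F$ is *anchored* if no member has a relational latent slot, or if the two ends of every directed edge inside $F$ hold a common latent in non-relational slots.
- $F$ is *nested* if $N_F[W]\subseteq N_F[V]$ for every directed edge $W\to V$ inside $F$.

Both properties pass to connected subsets. Neither restricts the edges that enter or leave $F$.

**Example 2 (Anchored and nested scenes).** Every district of a $\rho$-Markovian graph is anchored. So is every district in Ex. 1. This remains true if each car has a speed that affects its braking, with both reading the glares and a latent of the driver.

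A district is nested if all its variables read one latent, such as the weather at a junction. Arbitrary interference within it is then allowed. It is also nested if each child reads all shared latents of its parents in the district. This happens in Ex. 1 when each signal has a state that reads its own glare and affects the cars facing it. □

A *coordinate system* is a list of $|\mathcal C|$ polynomials that generate the algebra $\mathbb R[\mathbf m]$. Such a list is algebraically independent and defines a polynomial bijection of $\mathbb R^{\mathcal C}$ with polynomial inverse.

**Lemma 4.4 (Cells as coordinates).** *Take any family of anchored or nested sets in regimes of our skeletons, and let $\mathcal L$ be the linear span of the polynomials of their principal cells. Every basis of $\mathcal L$ extends to a coordinate system. If all the sets are anchored, one principal cell from each isomorphism class gives a basis.*

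Apply the lemma to the intrinsic sets of the sources. Let $\boldsymbol\theta$ be a basis chosen among their principal cells, and let $(\boldsymbol\theta,\boldsymbol\eta)$ be any coordinate system extending it.

**Theorem 4.5 (Complete identification across skeletons).** *Suppose each district of each source is anchored or nested. For any target skeleton and any query $q$, the following are equivalent.*

- *(a) $q$ is relationally identifiable.*
- *(b) $R_q$, written in the coordinates $(\boldsymbol\theta,\boldsymbol\eta)$, does not depend on $\boldsymbol\eta$.*
- *(c) $R_q$ is a rational function of the source probabilities.*

*When they hold, $R_q(\boldsymbol\theta)$ in lowest terms is an identification formula. Otherwise, two strictly positive models with finite shared latents agree on all sources and disagree on $q$. If the aggregators are computable, the condition is decidable and the formula is computable.*

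By Ex. 2, this settles EB's identification problem over finite domains for every $\rho$-Markovian graph.

### 4.3. A Support Criterion

For causal effects, the algebra can often be avoided. Fix a target regime $(\rho_\star,\mathbf x)$ and a set $\mathbf Y$ of its variables. Let $\mathbf D$ consist of $\mathbf Y$ and its ancestors along paths avoiding $\mathbf X$. Then
$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf v_{\mathbf D\setminus\mathbf Y}}\ \prod_{C\text{ district of }\mathbf D}Q[C](\mathbf v).\tag{2}$$
Call the cells on the districts of $\mathbf D$ *required*. Two conditions together rule out cancellation in this sum.

**(A) Additivity.** Each attribute $A$ has a real function $s_A$ on contexts such that, for every target variable $V$ of that attribute,
$$s_A(\kappa_V(\mathbf v))=\sum_{W\in\mathrm{Pa}(V)}h_{VW}(v_W)$$
with each $h_{VW}$ strictly increasing. Unaggregated multisets, histograms, sums and means all satisfy this.

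**(R) Returning parents.** A parent of a member of $C$ is *returning* if it lies outside $C$ and is reached from a head of $C$ by a directed path whose later vertices lie in $\mathbf D\setminus C$. We require that an unrevealed cell on a district $C$ of $\mathbf D$ stay unrevealed when all returning parents are set to their largest values. This is automatic if there are no returning parents, as in every Markovian graph.

**Theorem 4.6 (Support criterion).** *If every required cell is revealed, then (2) identifies $P(\mathbf Y\mid do(\mathbf x))$. Conversely, suppose the districts of the sources and of $\mathbf D$ are anchored, and either*

- *(i) $\mathbf Y=\mathbf D$, or*
- *(ii) (A) and (R) hold.*

*Then the distribution $P(\mathbf Y\mid do(\mathbf x))$ is identifiable only if every required cell is revealed.*

Case (i) includes the full observational distribution of the target, with any aggregators. For that query, EB give a sufficient condition in Markovian graphs.

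**Example 3 (Identification under shared glare).** In Ex. 1, every connected set of cars is intrinsic. Hence observational sources determine the joint distribution of a new scene exactly when each connected component containing a car is isomorphic to a subgraph of a source. A ring of four cars is not determined by any finite collection of scenes without such a ring, although every car faces two signals in all of them. □

**Corollary 4.7 (Sharp form of EB Thm. 4.3).** *Let $V$ be an unconfounded target variable at which context $\kappa$ can occur. The distribution $P(V\mid\kappa_V=\kappa)$ is identifiable if some source has an intrinsic singleton $\{V'\}$, with the same attribute and an isomorphic latent argument, at which $\kappa$ can occur. If the source districts are anchored, this condition is also necessary.*

An unconfounded source variable is an intrinsic singleton. The latent arguments match automatically when the attribute has no relational latent slots, which is the case treated in EB's proof.

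**Corollary 4.8 (Efficient criteria).** *Let $\mathcal G$ be $\rho$-Markovian.*

1. *Suppose there are no aggregators, the sources are observational, and distinct relational parents of a source instance have no ground variable in common. Then $P(\mathbf Y\mid do(\mathbf x))$ is identifiable if and only if every district of $\mathbf D$ has the same attributes, and the same multiset size for each relational parent, as some intrinsic set of a source.*
2. *For fixed $\mathcal G$ and domains, with polynomial-time aggregators, both (R) and the support criterion can be tested in polynomial time.*

## 5. Limits of Relational Identification

Condition (R) cannot be dropped from Thm. 4.6.

**Example 4 (Identification by cancellation).** An object has confounded binary attributes $X$ and $Y$. Three other objects carry bits $W_0,W_1,W_2$, and $X$ affects only $W_0$. The context of $Y$ consists of the multisets $\{W_0,W_1\}$ and $\{W_1,W_2\}$. Let $\kappa^*$ be the context in which both equal $\{0,1\}$. Suppose the sources reveal the law of $Y[\kappa^*]$ and all required cells except those on $\{X,Y\}$ with context $\kappa^*$. Sec. B.3 constructs such sources.

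The context $\kappa^*$ arises only from $(1,0,1)$ and $(0,1,0)$. The bits $W_1$ and $W_2$ share a mechanism, so each equals $1$ with the same probability $p$. Thus $\kappa^*$ has probability $p(1-p)$ whatever the value of $X$, as in von Neumann's (1951) method for removing the bias of a coin. The unknown dependence between $X$ and $Y[\kappa^*]$ cancels, and $P(Y)$ is identifiable. □

Detecting such cancellations is hard. The class $\mathsf{C_=P}$ (Wagner, 1986) consists of the problems that ask whether two $\#\mathsf P$ counts are equal.

**Theorem 5.1 (Hardness of relational identification).** *With the graph as part of the input, deciding relational identifiability is $\mathsf{C_=P}$-hard. This holds for $\rho$-Markovian graphs with three binary attributes and no aggregators, when the query is the observational marginal of one variable. Hence the problem is outside the polynomial hierarchy unless that hierarchy collapses.*

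By contrast, identification of effects in a standard causal graph takes polynomial time (Shpitser and Pearl, 2006). Finally, Thm. 4.5 needs some condition on the sources.

**Proposition 5.2 (Failure for unrestricted sources).** *There are sources and a query for which (c) of Thm. 4.5 holds and (a) fails.*

## 6. Conclusions

We replaced a sufficient condition for transferring one unconfounded conditional with an exact criterion for all counterfactual queries (Thm. 4.5). It becomes a support criterion when cancellation is excluded (Thm. 4.6), and is computationally hard in general (Thm. 5.1). We have not characterized identification for continuous attributes, or for sources with a district that is neither anchored nor nested. Thm. 3.3 and the sufficient condition of Thm. 4.6 remain valid for such sources.

# Appendices

## A. Background and Related Works

**Identification on a fixed graph.** Complete methods exist for observational data (Shpitser and Pearl, 2006), collections of experiments (Lee et al., 2019; Kivva et al., 2022) and transport between domains (Bareinboim and Pearl, 2013; Correa et al., 2022). They give distinct variables unrelated mechanisms, so the cancellation of Ex. 4 does not arise.

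**Identification with repeated mechanisms.** EB is the closest work. Weinstein and Blei (2024) give sufficient conditions for hierarchical models, and Du et al. (2026) give one for transporting effects between networks. Rabel and Runge (2026) develop a general identification strategy based on symmetries. They do not treat support, and they leave completeness in their general setting open.

**Sources of the techniques.** Response variables are due to Balke and Pearl (1994), and parameters indexed by connected sets to Drton and Richardson (2008). Evans (2018) proved that the latent variable model of a single graph has the dimension of its nested Markov model. Thm. 3.3 plays that role for shared mechanisms. Its proof adapts the argument of Erdős, Lovász and Spencer (1979) that densities of connected graphs are independent. The nearest hardness result we know is NP-hardness of non-identifiability under context-specific independence (Tikka et al., 2019).

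## B. Further Results and Proofs

### B.1. Proofs for Sec. 3

**Proof of Theorem 3.3.**

*Step 1: a family of models.* Fix a finite set $I$. Let every latent be uniform on $I$, and let each private latent also carry an independent uniform seed in $[0,1]$.

For each attribute $A$ and each value $\lambda$ over $I$ that its latent argument can take in our skeletons, choose a distribution on full tables $K_A\to\{0,\dots,d_A-1\}$. The mechanism uses its seed to draw a table from this distribution and returns the entry at its context. On other inputs it is arbitrary.

For a nonempty partial table $e$ with nonzero values, let $w(A,\lambda,e)$ be the probability that the table extends $e$. By inclusion–exclusion, these numbers are affine coordinates on the distributions. Strictly positive distributions therefore correspond to a nonempty open set $\mathcal W_I$ of vectors $w$.

Given the $I$-values of the latents, the tables of different ground variables are independent. So for $w\in\mathcal W_I$, every pattern has positive probability. If $L(S)$ is the set of latents read by $S\in\mathcal C$, then $m_S$ equals
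$$\mu^I_S(w)=|I|^{-|L(S)|}\sum_{g:L(S)\to I}\ \prod_{V\in S}w\big(A_V,\lambda_V(g),e_V\big),$$
where $A_V$ is the attribute of $V$. We regard $\mu_S^I$ as a polynomial in unconstrained real variables $w$.

*Step 2: linear independence.* Let $I=[n]$ with $n\ge\max_S|L(S)|$. Suppose $\sum_S c_S\mu^I_S=0$ is a nontrivial relation. Among patterns with $c_S\neq0$, choose $S$ with $|L(S)|$ largest, and consider the monomial given by an injective $g$.

Suppose $(S',g')$ gives the same monomial and $c_{S'}\ne0$. Then $g'$ has the same image as $g$. Since $|L(S')|\le|L(S)|$, the map $g'$ is injective. Match equal factors of the monomial, and match latents by $g'^{-1}\circ g$. This preserves attributes, slots and tables. It preserves latent types because a position in a slot determines the type. Thus $S'=S$ in $\mathcal C$. The monomial's coefficient in the relation is then a positive multiple of $c_S$, a contradiction.

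*Step 3: full rank.* Let $r=|\mathcal C|$. By Step 2, there are real vectors $w^1,\dots,w^r$ for which the matrix $\big(\mu_S^{[n]}(w^i)\big)_{S,i}$ is invertible.

Take $I=[r]\times[n]$. For $t\in\mathbb R^r$, let $w_t$ equal $t_iw^i$ on arguments lying entirely in the block $\{i\}\times[n]$, and zero on all other arguments. This is well defined because every variable reads at least its private latent. Since $S$ is connected, only maps $g$ into a single block contribute. Hence
$$\mu_S^I(w_t)=r^{-|L(S)|}\sum_{i=1}^r t_i^{|S|}\,\mu_S^{[n]}(w^i).$$
The Jacobian in $t$ at $(1,\dots,1)$ is the invertible matrix above with its rows rescaled by nonzero constants.

It follows that some $r\times r$ minor of the Jacobian of $w\mapsto(\mu_S^I(w))_S$ is a nonzero polynomial. It is nonzero at some point of the open set $\mathcal W_I$. The map is a submersion there, so the image of $\mathcal W_I$ contains a nonempty open set. ∎

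### B.2. Proofs for Sec. 4

**Proof of Lemma 4.2.** For part 1, a source distribution is $Q[B]$ with $B$ the set of all variables of the regime. For any set $B$, the value of a head $H$ enters no context in $B$, so
$$Q[B\setminus\{H\}]=\sum_{v_H}Q[B].$$
Order $B$ topologically as $V_1,\dots,V_k$, and put $B_i=\{V_1,\dots,V_i\}$. Repeated summation gives each $Q[B_i]$ from $Q[B]$. Also $Q[B_i]=\prod_CQ[B_i\cap C]$, where $C$ ranges over the districts of $B$. Telescoping gives
$$Q[C]=\prod_{i:V_i\in C}\frac{Q[B_i]}{Q[B_{i-1}]}.\tag{3}$$
Every denominator is at least $P(\mathbf v\mid do(\mathbf x))>0$. These two operations reach every intrinsic set.

For part 2, let $C$ be connected. For an assignment $\mathbf a$ of nonzero values to its heads, let $\mathbf v^{\mathbf a}$ be $\mathbf v$ with the heads reset to $\mathbf a$, and put
$$\Delta_{\mathbf a}(\mathbf v)=\prod_{H\text{ head of }C}\big(\mathbf 1\{v_H=a_H\}-\mathbf 1\{v_H=0\}\big).$$
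Applying (1) to the heads alone gives
$$Q[C](\mathbf v)=\sum_{\mathbf a}\Delta_{\mathbf a}(\mathbf v)\,Q[C](\mathbf v^{\mathbf a})+\text{remainder}.\tag{4}$$
The remainder is a linear combination of cells on sets obtained by deleting at least one head. These factor over districts, each intrinsic in $C$. By induction on size, the remainder is a polynomial in principal cells on smaller sets intrinsic in $C$. This proves the claim for revealed cells. A source probability is a product of cells on districts. ∎

**Proof of Lemma 4.4.**

*Proof idea.* Principal cells on nested sets are linear in the moments. Each other principal cell contains a moment that can be solved for, given the smaller ones.

Call a map between cells a *shape isomorphism* if it satisfies Def. 3.1 except that it need not preserve the values in the tables. It must still preserve contexts.

*Step 1: anchored sets are rigid.* Let $\iota$ be a shape isomorphism from a cell on an anchored set $F$ to any cell. Let $W\to V$ be an edge inside $F$. Under either clause of the definition, $W$ and $V$ are joined in $F$ by a chain whose consecutive members hold a common latent in non-relational slots. So they belong to one instance, and $W$ is a non-relational parent of $V$.

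The map $\iota$ preserves the chain and the attributes. Thus $\iota W$ is a non-relational parent of $\iota V$. The value of $W$ is an entry of the context of $V$, so $W$ and $\iota W$ have equal values.

If both sets are anchored, the same applies to $\iota^{-1}$. Then $\iota$ matches heads with heads and preserves the value of every non-head.

*Step 2: pivots.* Let $c$ be a cell on a connected set, with $z$ zero values. A *filling* of $c$ replaces these zeros by nonzero values and leaves the contexts unchanged. By (1),
$$\Phi(c)=(-1)^z\sum_{S\text{ filling of }c}m_S+\big(\text{a polynomial in moments of size}<|c|\big).\tag{5}$$
For a principal cell on an anchored set, define its *pivot* as the moment of the filling that uses only ones. All fillings have the same sign in (5), so the pivot has a nonzero coefficient.

Let $c,c'$ be principal cells on anchored sets, and suppose the pivot of $c$ is the moment of a filling of $c'$. This gives a shape isomorphism from $c$ to $c'$. By Step 1 it preserves non-head values and matches heads. Filling does not alter the heads of a principal cell, so it preserves head values too. Hence $c\cong c'$.

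So distinct classes have distinct pivots, and the sum in (5) contains no pivot of another class. In a nontrivial linear relation among the classes, the pivot of a largest cell could not cancel. This proves the last sentence of the lemma.

*Step 3: nested sets give linear forms.* Let $F$ be nested. By following directed edges inside $F$, assign to each $W\in F$ a head $h(W)$ with $N_F[W]\subseteq N_F[h(W)]$. Heads are assigned to themselves.

If $W'\in N_F[W]$, then $W'\in N_F[h(W)]$, and so $h(W)\in N_F[W']\subseteq N_F[h(W')]$. Therefore the heads form a connected set. Also $W\in N_F[h(W)]$, so every subset of $F$ containing all heads is connected.

Applying (1) to a principal cell on $F$ never deletes a head. Its polynomial is thus a linear form in moments, each having the shape of a cell on a nested set.

*Step 4: assembling the coordinates.* Call a moment *reserved* if it is the pivot of a principal cell on a set in our family that is anchored but not nested.

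No reserved moment occurs in the linear forms of Step 3. Otherwise there would be a shape isomorphism from that anchored set to a nested set. It would preserve confounding in both directions and, by Step 1, send edges to edges. The anchored set would then be nested.

Choose a basis for the span of the linear forms of Step 3, and extend it to a basis of all linear forms in the unreserved moments. For each reserved moment, add the polynomial $\Phi(c)$ of its class. The resulting list has $|\mathcal C|$ members.

The list generates every unreserved moment. By (5), Step 2 and induction on size, it generates every reserved moment. So it is a coordinate system, and it contains a basis of $\mathcal L$. Any other basis of $\mathcal L$ differs from this one by an invertible linear map. ∎

**Proof of Theorem 4.5.** The identities of Lemma 4.2 hold on the open set $\Omega$, so they are identities of rational functions. The source probabilities therefore generate the field $\mathbb R(\boldsymbol\theta)$. This proves (b)⇔(c).

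Assume (b), and write $R_q=N/D$ with $N,D$ coprime in $\mathbb R[\boldsymbol\theta]$. They remain coprime in $\mathbb R[\boldsymbol\theta,\boldsymbol\eta]$. The identity
$$\Phi(\gamma\wedge\delta)\,D=N\,\Phi(\delta)$$
then shows that $D$ divides $\Phi(\delta)$. So in every model with $P(\delta)>0$, we have $D\ne0$ and $q=N/D$. By Lemma 4.2, positive source distributions determine $\boldsymbol\theta$. This proves (a) and the formula.

Assume (b) fails. Then $\partial R_q/\partial\eta_j$ is a nonzero rational function for some $j$. The image of $\Omega$ in the coordinates $(\boldsymbol\theta,\boldsymbol\eta)$ is open. On it, $\Phi(\delta)>0$, since $\delta$ is a nonempty union of patterns. Choose a point of this image where the derivative is nonzero, and vary $\eta_j$ slightly.

By Thm. 3.3, this gives two strictly positive models with finite shared latents, equal $\boldsymbol\theta$ and different $q$. By Lemma 4.2 they agree on every source. So (a) fails.

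Finally, the patterns, isomorphism classes and intrinsic sets can be enumerated. The proof of Lemma 4.4 constructs the coordinate change and its inverse over $\mathbb Q$. Testing (b) means testing whether finitely many explicit rational functions vanish. ∎

**Proof of Theorem 4.6.** Sufficiency follows from (2) and Lemma 4.2.

For necessity, apply Lemma 4.4 to the intrinsic sets of the sources together with the sets intrinsic in districts of $\mathbf D$. All are anchored. So every class of principal cells on them is a coordinate, and the classes arising in sources form $\boldsymbol\theta$.

Isomorphisms between cells on anchored sets match heads, and head values enter no context in the set. So changing head values does not affect whether a cell is revealed. If some required cell is unrevealed, a principal one is too, and its polynomial is a coordinate outside $\boldsymbol\theta$.

*Case (i).* The query distribution is $Q[\mathbf D]$. By (3), every required cell is a rational function of its entries. If they were all identifiable, Thm. 4.5 would put every required cell in $\mathbb R(\boldsymbol\theta)$, a contradiction.

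*Case (ii).* We find a model at which all contributions of one unrevealed coordinate have the same sign.

*Step 1: the coordinate.* The *score* of a cell is the sum of $s_A(\kappa)$ over its variables, and is invariant under isomorphism. Among the unrevealed required cells, choose $c$ of largest size and, subject to that, of largest score. We may take $c$ principal. Let $\xi=\Phi(c)$.

Let $C$ be a district of $\mathbf D$. If $|C|>|c|$, its cells are revealed, so they are polynomials in $\boldsymbol\theta$. If $|C|\le|c|$, the remainder in (4) involves only coordinates of cells smaller than $c$. In both cases,
$$\frac{\partial Q[C](\mathbf v)}{\partial\xi}=\sum_{\mathbf a}\Delta_{\mathbf a}(\mathbf v)\,\mathbf 1\{(C,\mathbf v^{\mathbf a})\cong c\}.\tag{6}$$

*Step 2: the model.* Let each mechanism ignore all latents except its private one, with
$$P^\circ(a\mid\kappa)=\varepsilon\,e^{s_A(\kappa)}\qquad(a\ne0).$$
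The remaining mass goes to $0$. This is a valid model for small $\varepsilon>0$.

Put $\psi(\mathbf y)=\prod_{Y\in\mathbf Y}(1+v_Y)$ and $J=\sum_{\mathbf y}\psi(\mathbf y)P(\mathbf y\mid do(\mathbf x))$. By (2) and (6), at this model
$$\frac{\partial J}{\partial\xi}=\sum_{C}\sum_{\mathbf a}\sum_{\mathbf v_{\mathbf D}}\Delta_{\mathbf a}(\mathbf v)\,\mathbf 1\{(C,\mathbf v^{\mathbf a})\cong c\}\,\psi(\mathbf v_{\mathbf Y})\prod_{V\in\mathbf D\setminus C}P^\circ\big(v_V\mid\kappa_V(\mathbf v)\big).\tag{7}$$
We show that this is positive.

*Step 3: isolating the heads.* Fix $C$ and $\mathbf a$. Let $\mathbf H$ be the heads of $C$. Let $\mathbf Z$ be the variables outside $C$ reached from $\mathbf H$ by directed paths whose later vertices lie in $\mathbf D\setminus C$. Let $\mathbf R\subseteq\mathbf Z$ be the returning parents.

Fix the values of $\mathbf D\setminus(\mathbf H\cup\mathbf Z)$. The factors $P^\circ$ of variables outside $C\cup\mathbf Z$ become positive constants, since those variables have no parent in $\mathbf H\cup\mathbf Z$. The indicator in (7) now depends only on $\mathbf v_{\mathbf R}$.

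Suppose the indicator is $1$ while some returning parent is below its largest value, denoted $\top$. Raising all returning parents to $\top$ gives a cell that is unrevealed by (R) and has larger score by (A). This contradicts the choice of $c$.

Write $z_{V,b}=\mathbf 1\{v_V=b\}$ for $b\ne0$. The indicator is thus either identically zero or equal to $\prod_{W\in\mathbf R}z_{W,\top}$. The second alternative occurs for at least one choice of $C$, $\mathbf a$ and fixed values, because $c$ is required. It remains to prove that
$$\sum_{\mathbf v_{\mathbf H}}\Delta_{\mathbf a}(\mathbf v)\sum_{\mathbf v_{\mathbf Z}}\psi(\mathbf v_{\mathbf Y})\prod_{W\in\mathbf R}z_{W,\top}\prod_{V\in\mathbf Z}P^\circ\big(v_V\mid\kappa_V(\mathbf v)\big)>0.\tag{8}$$

*Step 4: positivity.* Expand functions of $\mathbf H\cup\mathbf Z$ in the basis of products containing at most one $z_{V,b}$ per variable. Functions with nonnegative coefficients are closed under sums and products, since $z_{V,b}z_{V,b'}$ is $z_{V,b}$ or $0$. The outer sum in (8) extracts the coefficient of $\prod_{H\in\mathbf H}z_{H,a_H}$.

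The function $\psi\prod_{W\in\mathbf R}z_{W,\top}$ has nonnegative coefficients. Sum out $\mathbf Z$ in reverse topological order. Summing out $V$ leaves monomials without $V$ unchanged and replaces $z_{V,b}$ by
$$\varepsilon\prod_{W\in\mathrm{Pa}(V)}\Big(e^{h_{VW}(0)}+\sum_{b'\ne0}\big(e^{h_{VW}(b')}-e^{h_{VW}(0)}\big)z_{W,b'}\Big).$$
Factors for fixed parents are positive constants. In the other factors, every coefficient is positive. So no cancellation occurs.

Now follow one monomial, using the value $a_H$ for each head $H$ and $\top$ for each member of $\mathbf Z$. Initially, the monomial on $(\mathbf Y\cap(\mathbf H\cup\mathbf Z))\cup\mathbf R$ has a positive coefficient. Whenever one of its variables is summed out, replace that variable by all its parents in $\mathbf H\cup\mathbf Z$. The coefficient stays positive.

A head outside $\mathbf Y$ has a directed path to $\mathbf Y$ in $\mathbf D$. This path leaves $C$ immediately and runs through $\mathbf Z$ until it meets $\mathbf Y$ or a returning parent. So every head belongs to the final monomial, which proves (8).

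Hence $J$ depends on $\xi$, and so does some $P(\mathbf y\mid do(\mathbf x))$. By Thm. 4.5, that probability is not identifiable. ∎

**Proof of Corollary 4.7.** The responses of $V$ depend only on latents that no other variable reads. By acyclicity, $\kappa_V$ depends only on other latents. Hence $P(V=a\mid\kappa_V=\kappa)=P(V[\kappa]=a)$ whenever the left side is defined.

The stated condition says exactly that these singleton cells are revealed, so sufficiency follows from Lemma 4.2. For necessity, both sides have the same rational function, so Thm. 4.5 treats them alike. Apply Thm. 4.6(i) with $\mathbf Y=\{V\}$, intervening on all other variables to produce $\kappa$. ∎

**Proof of Corollary 4.8.** Every connected set lies in one instance and is anchored. Cells on two such sets are isomorphic exactly when their attributes, contexts and values agree.

For part 1, a revealed cell must match an intrinsic source set in attributes and multiset sizes. Conversely, given such a source set, copy the values of the target instance to the source instance, and copy each multiset to the corresponding source neighbors. These assignments do not conflict, because distinct relational parents are disjoint and nothing is intervened on. So whether a cell is revealed does not depend on its values, and (R) holds. Condition (A) holds with $s_A$ the sum of all values in the context. Thm. 4.6 applies.

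For part 2, let $n$ be the number of instances. The list of all multisets entering the attributes of one instance has $n^{O(1)}$ possible values. The attainable lists can be computed by adding the other instances one at a time, trying the boundedly many assignments of each that respect the intervention. Aggregating these lists and adding the instance's own values enumerates its cells. To test (R), run the same computation on pairs consisting of the original list and the list with returning parents raised. ∎

### B.3. Proofs for Sec. 5

**Proof of Theorem 5.1.**

*Step 1: a family of identification problems.* Take nonempty sets $N_1,\dots,N_k\subseteq\{0,\dots,n\}$ of size at most four. Call $\mathbf w\in\{0,1\}^{n+1}$ a *solution* if $\sum_{j\in N_i}w_j=1$ for every $i$.

The graph has a type $O$ with binary attributes $X,Y$ sharing a non-relational latent, and a type $T$ with a binary attribute $W$. The context of $W$ is the multiset of $X$-values of the objects that *feed* it. The context of $Y$ consists of $k$ multisets of $W$-values, one for each of $k$ relations. The attribute $X$ has no parents.

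The target has one object $o$ of type $O$ and objects $t_0,\dots,t_n$ of type $T$. The object $o$ feeds only $t_0$, and its $i$th neighborhood is $\{t_j:j\in N_i\}$. Let $\kappa^*$ be the context with exactly one $1$ in each of these multisets. The query is $q=P(o.Y=1)$.

The source skeleton has one object of type $O$, with pairwise disjoint unfed neighborhoods of sizes $|N_i|$. It has two further objects of type $T$, one fed and one unfed. We use the following regimes:

- the intervention $do(X=0)$;
- for each $i$ and each $\ell\in\{0,\dots,|N_i|\}\setminus\{1\}$, one intervention that fixes the $i$th neighborhood with exactly $\ell$ ones.

Consider the moments
$$p=P(W[\emptyset]=1),\quad a_x=P(W[\{x\}]=1),\quad y_\kappa=P(Y[\kappa]=1),\quad \tau_\kappa=P(X=1,Y[\kappa]=1).$$
The revealed principal cells are $P(X=1)$, $p$, $a_0$, $a_1$, all $y_\kappa$, and all $\tau_\kappa$ except $\tau_{\kappa^*}$. They are moments themselves, so $\mathbf m$ serves as the coordinate system.

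Put $\pi(\mathbf w)=\prod_{j\ge1}p^{w_j}(1-p)^{1-w_j}$, $b_x(1)=a_x$ and $b_x(0)=1-a_x$. Then
$$q=\sum_{\mathbf w}\pi(\mathbf w)\Big[\tau_{\kappa(\mathbf w)}\,b_1(w_0)+\big(y_{\kappa(\mathbf w)}-\tau_{\kappa(\mathbf w)}\big)\,b_0(w_0)\Big].$$
By Thm. 4.5, $q$ is identifiable exactly when
$$\frac{\partial q}{\partial\tau_{\kappa^*}}=(a_1-a_0)\sum_{\mathbf w\text{ solution}}(2w_0-1)\,\pi(\mathbf w)\tag{9}$$
is the zero polynomial. Ex. 4 is the case $N_1=\{0,1\}$, $N_2=\{1,2\}$.

*Step 2: the reduction.* By the definition of $\mathsf{C_=P}$, it is $\mathsf{C_=P}$-hard to decide whether a circuit $\Gamma(w_0,\mathbf z)$ of AND and NOT gates has equally many satisfying $\mathbf z$ for $w_0=0$ and for $w_0=1$. We encode $\Gamma$ by sets of bits, each required to contain exactly one $1$.

- Create every bit $u$ other than $w_0$ together with a partner $\bar u$ and the set $\{u,\bar u\}$.
- Create a bit $u_0$ and add $\{w_0,u_0\}$, so that $\bar u_0$ copies $w_0$. Create a bit for each input in $\mathbf z$.
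- Represent a NOT gate by the partner of its input.
- For an AND gate with inputs $u,v$, create $e_{00},e_{01},e_{10},e_{11}$. Add the sets $\{e_{00},e_{01},e_{10},e_{11}\}$, $\{e_{10},e_{11},\bar u\}$ and $\{e_{01},e_{11},\bar v\}$. These force $e_{ab}=\mathbf 1\{u=a,v=b\}$, and $e_{11}$ represents the gate.
- Add the singleton containing the output bit.

Solutions correspond bijectively to satisfying assignments of $\Gamma$. Because the bits come in pairs, every solution has $\pi(\mathbf w)=(p(1-p))^{n/2}$. So (9) vanishes exactly when the two counts agree. The construction takes polynomial time.

Finally, $\mathsf{PP}\subseteq\mathsf{NP}^{\mathsf{C_=P}}$, by guessing an exact count, and $\mathsf{PH}\subseteq\mathsf P^{\mathsf{PP}}$ (Toda, 1991). A $\mathsf{C_=P}$-hard problem in any level of $\mathsf{PH}$ therefore collapses the hierarchy. ∎

**Proof of Proposition 5.2.** Let $X_1,X_2$ be two instances of a binary attribute. Let a binary $Y$ on a third object have the multiset $\{X_1,X_2\}$ as its context. Take latents $U,U'$ of different types, read through relational slots. The variable $X_1$ reads both, $X_2$ reads $U'$, and $Y$ reads $U$.

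Use two sources of this form that differ only in the context of $X_2$, which is set by an intervened neighbor. Let $p_k=P(X_2=1)$ in source $k$. These are distinct moments. With $\kappa=\{0,1\}$, the query is
$$q=P(Y=1\mid do(X_1=0,X_2=1))=P(Y[\kappa]=1).$$
Let $s=P(X_1=1,Y[\kappa]=1)$, which is the same in both sources. Since $X_2$ and $Y[\kappa]$ are independent, source $k$ gives
$$d_k:=P(X_1=1,X_2=0,Y=1)-P(X_1=0,X_2=1,Y=1)=s-p_kq.$$
Thus $R_q=(d_1-d_2)/(p_2-p_1)$, and (c) holds.

Now let $U,U'$ be fair bits, and let $X_2=U'$ in both sources. Let $X_1$ differ from $U'$ with probability $\epsilon_U$, where $(\epsilon_0,\epsilon_1)=(1/4,3/4)$. In context $\kappa$, let $Y=1$ with probability $1/2+t\beta_U$, where $(\beta_0,\beta_1)=(3,-1)$ and $|t|<1/6$. In the other contexts, let $Y$ be a fair coin.

The source distributions are strictly positive. They depend on $t$ only through $t\,\mathbb E[\epsilon_U\beta_U]$, which is zero. But $q=1/2+t$, so (a) fails. ∎
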